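# HOW MUCH OF THE MARGINAL BEST EXPERT'S ACCURACY CAN A CLINIC DELIVER?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A clinic can estimate how accurate each expert is given one patient attribute at a time, but rarely given all attributes together. Atan, Tekin, van der Schaar and Hsu therefore measure a recommendation system against the largest of these marginal accuracies, net of congestion. We ask how much of this benchmark can be delivered when nothing is assumed about how the attributes interact. For independent attributes, the worst-case shortfall over any number of attributes is exactly $e^{-\gamma}/2\approx0.281$, where $\gamma$ is Euler's constant. An explicit lottery attains this value from marginal information alone, and it can be learned online. Recommending the expert with the best marginal score is strictly worse: its worst-case shortfall is $1/e$ without congestion and $1/2$ with it. The lottery remains minimax optimal when the attributes are dependent. Our main tool is a sharp maximal inequality for conditional expectations given independent $\sigma$-fields, in which the Dickman distribution is extremal. It also gives an analogue of Doob's $L^2$ inequality with the best constant, $e/(e-1)$.

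## 1. INTRODUCTION

Records of past diagnoses can show how well a radiologist performs on older patients, or on patients with dense breasts. They seldom show how well she performs on each combination of such attributes, because there are exponentially many combinations. The expert recommendation system of [1] avoids this difficulty by keeping one accuracy estimate per expert and per type of context. Its benchmark, the *marginal best available expert*, collects for each patient the largest marginal accuracy minus a congestion cost.

Even when all marginal accuracies are known exactly, this benchmark can exceed what any policy achieves. Suppose that the only expert is correct precisely when a fair binary context equals 1, and that a second context is uninformative. The first marginal accuracy is 0 or 1, and the second is $1/2$. The benchmark is then $3/4$, while the accuracy is $1/2$. The discrepancy arises because choosing the most favorable context type uses information from the other types.

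One might expect the benchmark to become meaningless as the number of context types grows. With arbitrarily dependent contexts it does. We show that with independent contexts it certifies an accuracy that does not depend on the number of types, and we find that accuracy exactly.

In summary, this paper (*i*) gives a recommendation rule that is minimax optimal for every distribution of contexts, (*ii*) finds the exact relation between promised and deliverable loss for independent contexts, (*iii*) finds the exact worst case of recommending the marginal best expert, (*iv*) learns the optimal guarantee online without a curse of dimensionality, and (*v*) characterizes how large in distribution a maximum of conditional expectations given independent $\sigma$-fields can be.

## 2. RELATED WORK

The regret analysis of [1] treats the reward of the selected expert as having the selected marginal accuracy as its mean. Related work on relevance learning [2] assumes that rewards depend on only a few context types. We make neither assumption. Robust aggregation studies decisions based on marginal information [3, 4]. In particular, [4] computes the max-min value of a given family of calibrated forecasts by a linear program over all forecast profiles. We instead obtain a closed-form rule and dimension-free constants. The optimizer's curse [5], for which [6] proves sharp bounds, is caused by estimation noise, whereas our marginal accuracies are exact.

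The closest mathematical result is due to Dubins and Pitman [7]; see also [8, Proposition 2.4]. For an event $A$ of probability $p$ and arbitrary $\sigma$-fields $\mathcal G_1,\dots,\mathcal G_D$, they prove the attainable bound

$$\mathrm E\max_d \Pr(A\mid\mathcal G_d)\le \frac{p(D-p)}{1+p(D-2)}. \tag{1}$$

Cichomski and Osękowski [9] show that the best $L^2$ constant for a union of $D$ filtrations is $1+\sqrt D$. Both bounds become trivial as $D\to\infty$. For a single filtration, the largest possible law of the maximum is classical [10, 11].

For independent $\sigma$-fields, the feasible conditional probabilities are explicitly known when $D=2$ [12, 13]. For larger $D$, [13] relates the extremal structures to sets of uniqueness, which include the additive sets of [14]. Our extremal events are additive sets. To our knowledge, the sharp maximal inequality for arbitrarily many independent $\sigma$-fields is new.

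Several ingredients are borrowed. Our weights are interim winning probabilities in the sense of auction theory [15], and our lottery has the form of the proportional allocation of Brooks and Du [16]. Representing a random variable as the top point of a Poisson process is standard in extreme value theory [17]. Lemma 3 adapts the ex ante threshold argument for prophet inequalities [18]. The online algorithm combines binned upper confidence bounds [19] with rejection sampling against selection bias [20].

## 3. PROBLEM FORMULATION

There are $F$ experts and $D$ context types. A patient consists of a context vector $\boldsymbol x=(x^1,\dots,x^D)\in[0,1]^D$ and rewards $r_f\in\{0,1\}$, where $r_f=1$ if expert $f$ would diagnose the patient correctly. A *model* is any joint law of these variables, and $P$ denotes the law of $\boldsymbol x$. We say that the contexts are *independent* if $P$ is a product measure. The marginal accuracy of expert $f$ is

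$$\pi_f^d(x^d):=\mathrm E[r_f\mid x^d].$$

Patients are i.i.d. Before patient $n$ arrives, the system sees congestion costs $c(n)\in[0,1]^F$. These may evolve in any way, provided that patient $n$ is independent of the history, including $c(n)$. The system observes $\boldsymbol x(n)$, recommends an expert $a(n)$, and observes only that expert's reward. The net reward is $r_f-\lambda c_f$, where $\lambda>0$.

It is convenient to work with losses. Fix $c$ and set

$$k_f:=\lambda\big(c_f-\min_g c_g\big),\qquad \ell_f:=1-r_f+k_f,\qquad m_f^d:=1-\pi_f^d(x^d)+k_f .$$

The *nominee* $f_d$ of type $d$ minimizes $m_f^d$ over $f$, and $m^d:=m^d_{f_d}$. Both depend only on $x^d$. A least congested expert has loss at most 1, so $0\le m^d\le1$. The *relevant type* $d^*$ minimizes $m^d$. All ties go to the smallest index.

The marginal best available expert of [1] is $f_{d^*}$, and we call recommending it the *max rule*. The benchmark promises the *nominal loss*

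$$\varepsilon:=\mathrm E\min_d m^d .$$

The *gap* of a rule $a$ is $\mathrm E\ell_a-\varepsilon$. If $\varepsilon_n$ is the nominal loss at $c(n)$, the expectation of the regret defined in [1] is

$$\mathrm{Reg}(N)=\mathrm E\sum_{n=1}^N\big(\ell_{a(n)}(n)-\varepsilon_n\big).$$

For learning only, we use the smoothness condition of [1].

**Definition 1.** ***Similarity property.*** *A model has the property with constants $L,\alpha>0$ if $|\pi_f^d(x)-\pi_f^d(x')|\le L|x-x'|^\alpha$ for all $f,d,x,x'$.*

In [1] an expert may be shown only one context type. To cover this case, give each pair $(f,d)$ its own reward $r_{f,d}$ and put $\pi_f^d=\mathrm E[r_{f,d}\mid x^d]$. All our upper bounds then hold with the same proofs. So do the lower bounds of Theorems 1 and 2, whose experts ignore the context.

## 4. DRAW A NOMINEE (DAN)

A marginal accuracy remains valid if type $d$ is followed with a probability that depends only on $x^d$. DAN chooses such probabilities so that they reproduce the benchmark. They sum to one only on average, and the cost of correcting their sum is the only loss.

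**Weights.** Let $w_d:=\Pr(d^*=d\mid x^d)$ and $S:=\sum_d w_d$, so that $\mathrm ES=1$. For independent contexts and a patient with $m^d=y$,

$$w_d=\prod_{j<d}P(m^j>y)\prod_{j>d}P(m^j\ge y). \tag{2}$$

**Lottery.** Given $t>0$, DAN($t$) draws type $d$ with probability $w_d/\max(S,t)$ and recommends $f_d$. With the remaining probability $(1-S/t)^+$, it recommends a least congested expert.

**Learning.** The online version takes a horizon $N\ge2$, an integer $K\ge1$ and $t\in(0,1]$. It splits each axis into $K$ equal intervals. A *cell* $z=(f,d,i)$ consists of an expert, a type and an interval. It holds $T_z$ recorded rewards, with mean $\bar r_z$. Let $\Lambda:=\log(FDKN)$.

> For each patient $n=1,\dots,N$:
>
> 1. Set $\tilde\pi_z=\min\{1,\bar r_z+\sqrt{\Lambda/T_z}\}$, with $\tilde\pi_z=1$ if $T_z=0$.
> 2. Compute nominees $\tilde f_d$ and their losses $\tilde m^d$ from $\tilde\pi$ and $c(n)$.
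> 3. Compute $\hat w_d$ from (2), using $\tilde m$ and the empirical law of each type among earlier patients (uniform if $n=1$). Let $\hat S=\sum_d\hat w_d$.
> 4. Run the lottery with these weights and nominees.
> 5. If type $d$ was drawn, then with probability $\max(\hat S,t)/D$ record the reward in the cell of $\tilde f_d$, $d$ and $x^d(n)$.

**Fig. 1.** Pseudocode of online DAN($t$). Step 5 removes the selection bias.

To state the first result, define

$$G_P(t):=\sup\ \mathrm E\Big(1-\frac1t\sum_dP(B_d\mid x^d)\Big)^+,$$

where the supremum is over Borel partitions $B_1,\dots,B_D$ of $[0,1]^D$.

**Theorem 1.** *Fix any context law $P$, any $F\ge1$ and any $t>0$.*

*(a) In every model with context law $P$, and at every $c$, DAN($t$) has expected loss at most $\varepsilon/t+G_P(t)$.*

*(b) For each $\eta>0$ there is a model with context law $P$ in which, at every $c$, every rule has expected loss at least $\varepsilon/t+G_P(t)-\eta$. This includes rules that see all rewards in advance.*

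Taking $t=1$, the minimax gap is $G_P(1)$, and DAN(1) attains it. Knowing how the contexts interact does not improve the worst case.

We next evaluate this worst case for independent contexts. Let $\Pi$ be a Poisson process on $(0,1)$ with intensity $du/u$. For bounded Borel $h\ge0$, put

$$Z_h:=\sum_{u\in\Pi}u\,h(u),\qquad Z:=\sum_{u\in\Pi}u .$$

The variable $Z$ has the Dickman distribution. It has mean 1 and a positive density on $(0,\infty)$, which equals $e^{-\gamma}$ on $(0,1]$ [21]. For $\varepsilon\in(0,1)$, define $t_\varepsilon$ and $\Phi(\varepsilon)$ by

$$\mathrm E[Z;Z\le t_\varepsilon]=\varepsilon,\qquad \Phi(\varepsilon):=\Pr(Z\le t_\varepsilon).$$

In particular, $\Phi(\varepsilon)=\sqrt{2e^{-\gamma}\varepsilon}$ for $\varepsilon\le e^{-\gamma}/2$.

**Theorem 2.** *(a) If the contexts are independent, then $G_P(t)\le\mathrm E(1-Z/t)^+$. Hence DAN(1) has gap at most $e^{-\gamma}/2$. If the nominal loss is $\varepsilon\in(0,1)$, then DAN($t_\varepsilon$) has expected loss at most $\Phi(\varepsilon)$.*

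*(b) For every $\varepsilon\in(0,1)$ and $F\ge1$, there are models with independent contexts and $L=\alpha=1$ in which, as $D\to\infty$, the nominal loss tends to $\varepsilon$ and the least loss of any rule tends to $\Phi(\varepsilon)$. For each $D\ge2$ there is also a model with independent contexts and $L=\alpha=1$ in which every rule, at every $c$, has gap at least*

$$\frac{\Gamma(1+\theta)^{D-1}}{(1+\theta)(2+\theta)}=\frac{e^{-\gamma}}2-O(1/D),\qquad \theta=\frac1{D-1}. \tag{3}$$

Theorem 2 says exactly what a benchmark value certifies. The next result shows that the rule which defines the benchmark does not achieve this guarantee.

**Theorem 3.** *Let $D\ge2$, and consider all models with independent contexts and any number of experts.*

*(a) If all experts are equally congested, the supremum of the gap of the max rule is $(1-1/D)^D$.*

*(b) If $\lambda\ge1$ and $c$ is arbitrary, the supremum is $(D-1)/(2D-1)$.*

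Both values exceed $e^{-\gamma}/2$ for every $D\ge3$. Congestion makes the worst case of the max rule worse, but leaves the guarantee of DAN unchanged.

**Theorem 4.** *With independent contexts and the similarity property, online DAN($t$) satisfies*

$$\mathrm E\sum_{n=1}^N\ell_{a(n)}(n)\le\frac1t\Big(\mathrm E\sum_{n=1}^N\varepsilon_n+R_N\Big)+\frac{e^{-\gamma}t}{2}N,$$

*where $R_N=LK^{-\alpha}N+6D\sqrt{FDKN\Lambda}+D^2\sqrt{KN}+6$.*

With $K=\lceil N^{1/(2\alpha+1)}\rceil$, we have $R_N=O(N^{(\alpha+1)/(2\alpha+1)}\sqrt{\log N})$, with polynomial dependence on $D$ and $F$. Combining the case $t=1$ with (3) gives the following.

**Corollary 1.** *Fix $F$, $L\ge1$, $\alpha\le1$ and the congestion dynamics. Over models with independent contexts and the similarity property,*

$$\lim_{D\to\infty}\ \limsup_{N\to\infty}\ \inf_{\rm algorithms}\ \sup_{\rm models}\ \frac{\mathrm{Reg}(N)}N=\frac{e^{-\gamma}}2 .$$

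Thus the vanishing average regret stated in [1] requires an assumption that excludes the selection effect.

The Dickman distribution enters through a general inequality. Write $Q_X$ for the nondecreasing quantile function of a random variable or law $X$.

**Theorem 5.** *(a) Let $\xi\in L^2$, let $\mathcal G_1,\dots,\mathcal G_D$ be independent $\sigma$-fields, and let $M=\max_d\mathrm E[\xi\mid\mathcal G_d]$. For every bounded Borel $h\ge0$,*

$$\int_0^1h\,Q_M\le\int_0^1Q_\xi\,Q_{Z_h}. \tag{4}$$

*(b) Conversely, let $\mu$ be a law on $[0,1]$, and let $g:(0,1)\to[0,1]$ be nondecreasing. Suppose that $\int hg\le\int Q_\mu Q_{Z_h}$ for all such $h$. Then for each $\eta>0$ there are $\xi$ with law $\mu$ and finitely many independent $\sigma$-fields such that $\int(g-Q_M)^+\le\eta$.*

For bounded $\xi$, the inequalities (4) are therefore the only dimension-free limits on how large $M$ can be in distribution.

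**Corollary 2.** *For independent $\sigma$-fields, an event $A$ of probability $p$, and $\xi\in L^2$,*

$$\mathrm E\max_d\Pr(A\mid\mathcal G_d)\le\int_{1-p}^1Q_Z,\qquad \mathrm E\max_d\big(\mathrm E[\xi\mid\mathcal G_d]\big)^2\le\frac e{e-1}\,\mathrm E\xi^2 .$$

*Among bounds that do not depend on $D$, the first is best possible for every $p$, and the constant in the second is best possible.*

For $p\ge1-e^{-\gamma}$, the first bound equals $1-e^\gamma(1-p)^2/2$.

## 5. ILLUSTRATIVE RESULTS

The numbers in this section are evaluations of the formulas above. No patient data are used.

**Comparison of worst-case gaps.** Table 1 compares the rules. Its first row follows from Theorem 1, which shows that the minimax gap is the same for every $F$. For $F=1$ the gap is $\mathrm E\max_d\Pr(A\mid x^d)-\Pr(A)$, where $A$ is the event of a correct diagnosis. Subtracting $p$ from (1) and maximizing over $p$ gives $(D-1)/(1+\sqrt{D-1})^2$. The last row is the larger of (3) and the value $1/4$ from the example in Section 1.

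**Table 1.** Worst-case gaps

| Contexts | Rule | $D=3$ | $D=10$ | $D=100$ | $D\to\infty$ |
|---|---|---|---|---|---|
| Arbitrary | Best rule | 0.343 | 0.563 | 0.826 | 1 |
| Independent | Max rule, congestion | 0.400 | 0.474 | 0.497 | 0.500 |
| Independent | Max rule, no congestion | 0.296 | 0.349 | 0.366 | 0.368 |
| Independent | DAN(1), upper bound | 0.281 | 0.281 | 0.281 | 0.281 |
| Independent | Any rule, lower bound | 0.250 | 0.261 | 0.279 | 0.281 |

**What the benchmark certifies.** Table 2 gives the accuracy that DAN guarantees with independent contexts and no congestion. By Theorem 2, no rule guarantees more for all $D$.

**Table 2.** Nominal and guaranteed accuracy

| Nominal, $1-\varepsilon$ | 99% | 95% | 90% | 80% |
|---|---|---|---|---|
| Guaranteed, $1-\Phi(\varepsilon)$ | 89.4% | 76.3% | 66.5% | 52.6% |

## 6. CONCLUSIONS

The marginal benchmark overstates what a clinic can achieve, but for independent contexts the overstatement is limited by an exact, dimension-free curve. A lottery among the nominees of the context types reaches this curve, while following the best nominee does not. The lottery is minimax optimal for every context law. We have not found a closed form for the largest value of $G_P(1)$ over product laws at each fixed $D$. Theorem 2 determines it to within $O(1/D)$.

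## 7. APPENDICES

### 7.1. Preliminaries

We use two standard facts. First, for $X,Y\in L^2$, the largest value of $\mathrm E[XY]$ over all couplings is $\int Q_XQ_Y$ (the Hardy–Littlewood inequality). Consequently $\|Q_X-Q_Y\|_2\le\|X-Y\|_2$. Second, by Campbell's formula, $\mathrm E\sum_{u\in\Pi}\psi(u)=\int\psi(u)\,du/u$ whenever the integral converges absolutely, and

$$\mathrm EZ_h^2=\Big(\int_0^1h\Big)^2+\int_0^1u\,h(u)^2\,du. \tag{5}$$

**Lemma 1.** ***Poisson domination.*** *Inequality (4) holds.*

*Proof.* Let $Y_d=\mathrm E[\xi\mid\mathcal G_d]$. Take standard normal variables $V_d$, independent of each other and of everything else. Replace $\xi$ by $\xi+\eta\sum_dV_d$, and adjoin $V_d$ to $\mathcal G_d$. This preserves independence and replaces $Y_d$ by $Y_d+\eta V_d$. As $\eta\to0$, the new $\xi$ and $M$ converge in $L^2$ to the old ones, so both sides of (4) converge. We may therefore assume that each $Y_d$ has a continuous, strictly increasing distribution function $H_d$. Then $M$ has distribution function $H=\prod_dH_d$.

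Consider a Poisson process on $\mathbb R$ whose mean number of points above $y$ is $-\log H_d(y)$. Its largest point has distribution function $H_d$. Draw $\Pi_d$ from the conditional law of this process given that its largest point is $Y_d$, using fresh independent randomness for each $d$. Then $\Pi_1,\dots,\Pi_D$ are independent Poisson processes, and

$$\mathrm E[\xi\mid\Pi_d]=\mathrm E[\xi\mid Y_d]=Y_d=\max\Pi_d .$$

Their union is a Poisson process with $-\log H(y)$ points above $y$ on average. Its image under $H$ is thus a copy of $\Pi$, which we use to define $Z_h$. Put $\varphi(y)=H(y)h(H(y))\ge0$. Then

$$\mathrm E[\xi Z_h]=\sum_d\mathrm E\Big[Y_d\sum_{y\in\Pi_d}\varphi(y)\Big]\ge\mathrm E\sum_d\sum_{y\in\Pi_d}y\,\varphi(y)=\int_0^1Q_M(u)\,u\,h(u)\,\frac{du}u .$$

All terms are integrable, since $\xi$, $M$ and $Z_h$ lie in $L^2$. The left side is at most $\int Q_\xi Q_{Z_h}$. ☐

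**Lemma 2.** ***Fluctuation of the total weight.*** *Let the contexts be independent, let $B_1,\dots,B_D$ be a partition, and let $S=\sum_dP(B_d\mid x^d)$. Then $\mathrm E(t-S)^+\le\mathrm E(t-Z)^+$ for all $t>0$. For $t\le1$, the right side equals $e^{-\gamma}t^2/2$.*

*Proof.* Let $\xi=\mathbf 1\{S>t\}$. Lemma 1 with $h=1$ gives

$$\mathrm E[\xi S]=\sum_d\mathrm E\big[\mathrm E[\xi\mid x^d]\,\mathbf 1_{B_d}\big]\le\mathrm E\max_d\mathrm E[\xi\mid x^d]\le\int Q_\xi Q_Z .$$

Subtracting $t\,\mathrm E\xi$, we get $\mathrm E(S-t)^+\le\int Q_\xi(Q_Z-t)\le\mathrm E(Z-t)^+$. Since $\mathrm ES=\mathrm EZ=1$, this is equivalent to the claim. The last statement follows from the density of $Z$ on $(0,1]$. ☐

**Lemma 3.** ***A common threshold.*** *Let the contexts be independent and let $b\in(0,1)$. There are $y\ge0$ and independent events $A_d$, each determined by $x^d$ and an auxiliary variable independent of the patient, such that:*

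1. *$\{m^d<y\}\subseteq A_d\subseteq\{m^d\le y\}$;*
2. *if any $A_d$ occurs, then $A_{d^*}$ occurs;*
3. *the probability that no $A_d$ occurs is $b$;*
4. *$\sum_d\Pr(A_d)\le D(1-b^{1/D})$.*

*Proof.* Choose $y$ with $\Pr(m^{d^*}>y)\le b\le\Pr(m^{d^*}\ge y)$. With independent uniform variables $V_d$ on $[0,1]$ and a parameter $\sigma\in[0,D]$, let

$$A_d=\{m^d<y\}\cup\{m^d=y,\ d-V_d\le \sigma\}.$$

Property 1 is immediate, and property 2 holds because ties go to the smallest index. As $\sigma$ runs from 0 to $D$, the probability that no $A_d$ occurs moves continuously from $\Pr(m^{d^*}\ge y)$ to $\Pr(m^{d^*}>y)$. Some $\sigma$ therefore gives property 3, that is, $\prod_d(1-\Pr(A_d))=b$. Property 4 follows from the inequality of arithmetic and geometric means. ☐

### 7.2. Proof of Theorems 1 and 2

*Proof of Theorem 1.* (a) Losses are nonnegative, and a least congested expert has loss at most 1. Hence the expected loss of DAN($t$) is at most

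$$\frac1t\,\mathrm E\Big[\sum_dw_d\,\ell_{f_d}+(t-S)^+\Big]. \tag{6}$$

Since $w_d$, $f_d$ and $m^d$ depend only on $x^d$,

$$\sum_d\mathrm E[w_d\ell_{f_d}]=\sum_d\mathrm E[w_dm^d]=\sum_d\mathrm E[m^d;d^*=d]=\varepsilon .$$

Using the partition $B_d=\{d^*=d\}$, the remaining term of (6) is at most $G_P(t)$.

(b) Take a partition within $\eta$ of the supremum, and let $S=\sum_dP(B_d\mid x^d)$. Let every expert always answer "benign", and let the true state be "malignant" exactly when $S\le t$. Every rule then has expected loss at least $P(S\le t)$. At every $c$ we have $m^d=P(S\le t\mid x^d)$, so

$$\varepsilon\le\sum_d\mathrm E[m^d\mathbf 1_{B_d}]=\sum_d\mathrm E\big[m^dP(B_d\mid x^d)\big]=\mathrm E[S;S\le t]. \tag{7}$$

Therefore $\mathrm E\ell_a-\varepsilon/t\ge\mathrm E(1-S/t)^+\ge G_P(t)-\eta$. ☐

*Proof of Theorem 2.* (a) The bound on $G_P$ is Lemma 2. Apply Theorem 1(a), noting that $\varepsilon/t+\mathrm E(1-Z/t)^+=\Pr(Z\le t)$ when $t=t_\varepsilon$.

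(b) Let $x^d=U_d^{D-1}$, where the $U_d$ are independent and uniform on $[0,1]$. Let $B_d$ be the event that $x^d$ is the largest coordinate. Then $P(B_d\mid x^d)=x^d$, so $S=S_D:=\sum_dx^d$.

Use the model from the proof of Theorem 1(b). Each $m^d$ is the same nonincreasing function of $x^d$, namely the probability that the other $D-1$ coordinates sum to at most $t-x^d$. Hence (7) is an equality. The nominal loss is $\mathrm E[S_D;S_D\le t]$, and the least loss of any rule is $P(S_D\le t)$.

Each $x^d$ has density $\theta s^{\theta-1}$ on $(0,1)$. For $\sigma>0$, as $D\to\infty$,

$$\mathrm Ee^{-\sigma S_D}=\Big(1-\theta\int_0^1(1-e^{-\sigma s})s^{\theta-1}ds\Big)^D\to\exp\Big(-\int_0^1(1-e^{-\sigma s})\frac{ds}s\Big)=\mathrm Ee^{-\sigma Z}.$$

So $S_D\to Z$ in distribution. Since $Z$ has no atoms, taking $t=t_\varepsilon$ gives the two limits claimed.

The $j$-fold convolution of $\theta s^{\theta-1}$ on $(0,\infty)$ is $\Gamma(1+\theta)^js^{j\theta-1}/\Gamma(j\theta)$. This bounds the density of a sum of $j$ coordinates, with equality on $(0,1)$. For $j=D-1$ it is the constant $\Gamma(1+\theta)^{D-1}\le1$, so the similarity property holds with $L=\alpha=1$. For $j=D$ it is $\Gamma(1+\theta)^{D-1}s^\theta$. At $t=1$ every rule has gap at least $\mathrm E(1-S_D)^+$, and integrating $1-s$ against this density gives the left side of (3). The expansion follows from $\log\Gamma(1+\theta)=-\gamma\theta+O(\theta^2)$. ☐

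### 7.3. Proof of Theorem 3

*Upper bound in (a).* Here all losses lie in $[0,1]$. Apply Lemma 3 with $b=(1-1/D)^D$, so that $\sum_d\Pr(A_d)\le1$. By properties 2 and 3,

$$\mathrm E\ell_{f_{d^*}}\le b+\sum_d\mathrm E[\ell_{f_d};A_d]=b+\sum_d\mathrm E[m^d;A_d].$$

By property 1, $\min_dm^d\ge y-\sum_d(y-m^d)\mathbf 1_{A_d}$. Taking expectations gives $\varepsilon\ge\sum_d\mathrm E[m^d;A_d]$. So the gap is at most $b$.

*Upper bound in (b).* Since $k_{f_d}$ depends only on $x^d$, the gap equals

$$\sum_d\mathrm E\,\mathrm{Cov}\big(1-r_{f_d},\mathbf 1\{d^*=d\}\mid x^d\big). \tag{8}$$

Indicators of events with probabilities $q$ and $w$ have covariance at most $\min(q,w)-qw$, which is at most $w(1-w)$. The gap is thus at most $W:=\sum_d\mathrm E[w_d(1-w_d)]$.

For $s\in(0,1)$, apply Lemma 3 with $b=s^{D/(D-1)}$. Bound $\min(w_d,s)$ by $s$ on $A_d$ and by $w_d$ elsewhere. Since $\sum_d\mathrm E[w_d;A_d^c]=\sum_d\Pr(d^*=d,A_d^c)=b$, we obtain

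$$\sum_d\mathrm E\min(w_d,s)\le sD(1-b^{1/D})+b=Ds-(D-1)s^{D/(D-1)} .$$

Integrate over $s\in(0,1)$. The left side becomes $\sum_d\mathrm E[w_d-w_d^2/2]=(1+W)/2$. The right side becomes $D/2-(D-1)^2/(2D-1)$. Hence $W\le(D-1)/(2D-1)$.

*Lower bounds.* Take continuous functions $0\le q\le m<1$ on $[0,1]$, with $m$ strictly decreasing and $q(1)=m(1)$. Take $K$ with $m(0)<1-1/K$, and let the contexts be independent and uniform on $\{1/K,2/K,\dots,1\}$. Let $B_d$ be the event that $d$ is the first index of a largest coordinate.

For each type $d$ and grid value $v$, introduce an expert $(d,v)$ with congestion $(m(v)-q(v))/\lambda$. The least congestion is 0. This expert is wrong whenever $x^d\ne v$. Given $x^d=v$, it is wrong with probability $q(v)$. Using auxiliary randomness, we choose this conditional error event so that it contains, or is contained in, $B_d\cap\{x^d=v\}$.

Given $x^d=v$, expert $(d,v)$ has marginal loss $m(v)$, and every other expert has marginal loss at least $1-1/K$. Hence $f_d=(d,x^d)$ and $\{d^*=d\}=B_d$. Moreover $(v-1/K)^{D-1}\le w_d\le v^{D-1}$. By the nesting, the covariance in (8) is $\min(q(v),w_d)-q(v)w_d$. As $K\to\infty$, the gap tends to

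$$D\int_0^1\big[\min(q(v),v^{D-1})-q(v)v^{D-1}\big]dv. \tag{9}$$

For (a), let $v_0=1-1/D$ and $q(v)=m(v)=v_0^{D-1}-\eta v$. All congestion costs vanish. As $\eta\to0$, (9) tends to $v_0^D+D(1-v_0)v_0^{D-1}-v_0^{D-1}=v_0^D$.

For (b), let $q(v)=(1-2\eta)v^{D-1}$ and $m(v)=1-\eta-\eta v$. The congestion costs lie in $[0,1]$ because $\lambda\ge1$. As $\eta\to0$, (9) tends to $1-D/(2D-1)=(D-1)/(2D-1)$. ☐

### 7.4. Proof of Theorem 4

Replace each context by the index of its interval, and discard intervals of probability zero. The new contexts are independent. Each marginal accuracy changes by at most $LK^{-\alpha}$, so the new nominal loss is at most $\varepsilon_n+LK^{-\alpha}$. Let $\pi_z$ be the new marginal accuracy of cell $z$. Let $\mathcal H_n$ be the history before patient $n$, including $c(n)$.

*The records are unbiased.* Given $\mathcal H_n$ and all contexts and rewards of patient $n$, cell $(f,d,i)$ receives a record with probability $\mathbf 1\{x^d=i,\tilde f_d=f\}\,\hat w_d/D$. This depends on the patient only through $x^d$. So, given $\mathcal H_n$ and that $z$ receives a record at time $n$, the record is Bernoulli($\pi_z$). The successive records of each cell, continued by fresh draws after time $N$, are therefore i.i.d.

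Let $\beta(T)=\sqrt{8\Lambda/(T+1)}$. Then $\beta(0)\ge1$, and $\beta(T)\ge2\sqrt{\Lambda/T}$ for $T\ge1$. Let $\mathcal E_n$ be the event, determined by $\mathcal H_n$, that $\pi_z\le\tilde\pi_z\le\pi_z+\beta(T_z)$ for all $z$. Hoeffding's inequality and a union bound over cells and sample sizes give

$$\Pr(\mathcal E_n^c)\le2FDKN\,e^{-2\Lambda}\le2/N .$$

Every loss incurred is at most 2, because $k_{\tilde f_d}\le\tilde m^d\le1$. The first patient and the patients for whom $\mathcal E_n$ fails thus contribute at most 6 to the expected total loss.

*One patient.* Condition on $\mathcal H_n$, with $n\ge2$, and suppose that $\mathcal E_n$ holds. Let $\beta_d=\beta(T_z)$ for $z=(\tilde f_d,d,x^d)$. As in (6),

$$t\,\mathrm E\ell_{a(n)}\le\mathrm E\Big[\sum_d\hat w_d\tilde m^d+(t-\hat S)^+\Big]+\mathrm E\sum_d\hat w_d\beta_d .$$

Let $\tilde w_d$ be given by (2) with $\tilde m$ and the true context law. Then $|\hat w_d-\tilde w_d|\le\Delta_n$, where $\Delta_n$ is the sum over types of the total variation distances between the empirical and true laws. Since $0\le\tilde m^d\le1$, the bracket is 1-Lipschitz in each weight. Replacing $\hat w$ by $\tilde w$ therefore changes it by at most $D\Delta_n$.

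After this replacement, its first part has mean $\mathrm E\min_d\tilde m^d$, which is at most $\varepsilon_n+LK^{-\alpha}$ because $\tilde\pi\ge\pi$. Lemma 2 bounds its second part. Hence

$$t\,\mathrm E\ell_{a(n)}\le\varepsilon_n+LK^{-\alpha}+\frac{e^{-\gamma}t^2}2+D\Delta_n+\mathrm E\sum_d\hat w_d\beta_d . \tag{10}$$

*Summation.* By the Cauchy–Schwarz inequality, $\mathrm E\Delta_n\le\frac D2\sqrt{K/(n-1)}$. The terms $D\Delta_n$ thus sum to at most $D^2\sqrt{KN}$ in expectation.

The last term of (10) is $D$ times the expected value of $\beta(T_z)$ at the cell that receives a record, counted as zero if there is none. There are at most $FDK$ cells and at most $N$ records. With $T_z$ now denoting the final counts, these terms sum in expectation to at most

$$D\,\mathrm E\sum_z\sum_{T<T_z}\beta(T)\le D\,\mathrm E\sum_z\sqrt{32\Lambda T_z}\le6D\sqrt{FDKN\Lambda}.$$

Adding the contributions and dividing by $t\le1$ proves the theorem. ☐

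### 7.5. Proof of Theorem 5 and Corollary 2

*Proof of Theorem 5.* Part (a) is Lemma 1. For (b), fix $\delta>0$ and $D=\lceil\delta^{-2}\rceil$. Let $J_d$ count the points of $\Pi$ in $I_d=[e^{-d\delta},e^{-(d-1)\delta})$. These counts are independent Poisson variables with mean $\delta$.

Let $\mathcal C$ be the set of vectors $(\mathrm E[\xi J_d])_{d\le D}$ over all couplings of $\xi\sim\mu$ with $(J_1,\dots,J_D)$. This set is convex. It is compact because the couplings form a weakly compact set and $0\le\xi J_d\le J_d$. Put $v_d=\int_{I_d}g(u)\,du/u$.

We claim that some vector in $\mathcal C$ dominates $v$ coordinatewise. Otherwise, separating $v$ from the closed convex set $\mathcal C-\mathbb R_+^D$ gives $\rho\in\mathbb R_+^D$ with $\rho\cdot v>\max_{z\in\mathcal C}\rho\cdot z$. Take $h(u)=\sum_d\rho_d\mathbf 1_{I_d}(u)/u$, so that $Z_h=\sum_d\rho_dJ_d$. The strict inequality then reads $\int hg>\int Q_\mu Q_{Z_h}$, contrary to the hypothesis.

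Fix a coupling with $\mathrm E[\xi J_d]\ge v_d\ge\delta g(e^{-d\delta})$ for all $d$. Let $\mathcal G_d$ be generated by the event $\{J_d\ge1\}$. Since $\mathrm E(J_d-1)^+\le\delta^2/2$ and $\Pr(J_d\ge1)\le\delta$,

$$\mathrm E[\xi\mid J_d\ge1]\ge\frac{\mathrm E[\xi J_d]-\delta^2/2}{\delta}\ge g(e^{-d\delta})-\frac\delta2 .$$

The largest point $U$ of $\Pi$ is uniform on $(0,1)$, and $U\in I_d$ implies $J_d\ge1$. Hence $M\ge g_\delta(U)$, where

$$g_\delta(u)=\big(g(e^{-\delta}u)-\delta/2\big)^+\,\mathbf 1\{u\ge e^{-D\delta}\}.$$

This function is nondecreasing, so $Q_M\ge g_\delta$ almost everywhere. As $\delta\to0$, $g_\delta\to g$ at every continuity point of $g$. Bounded convergence completes the proof. ☐

*Proof of Corollary 2.* The first bound is (4) with $h=1$ and $\xi=\mathbf 1_A$. For its sharpness, use the contexts from the proof of Theorem 2(b), and take $A=\{S_D>t\}$ with $t$ chosen so that $P(A)=p$. Then

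$$\mathrm EM\ge\sum_d\mathrm E\big[P(A\mid x^d)\mathbf 1_{B_d}\big]=\mathrm E[S_D;A]=\int_{1-p}^1Q_{S_D}.$$

Since $Q_{S_D}\to Q_Z$ almost everywhere, Fatou's lemma gives sharpness.

For the second bound we may assume $\xi\ge0$. Let $\kappa=e/(e-1)$, so that $\int_0^1du/(\kappa-u)=1$. The Cauchy–Schwarz inequality gives $(\int h)^2\le\int(\kappa-u)h^2$, and then (5) gives $\mathrm EZ_h^2\le\kappa\int h^2$. Taking $h=\min(Q_M,j)$ in (4),

$$\int h^2\le\int hQ_M\le\|\xi\|_2\Big(\kappa\int h^2\Big)^{1/2}.$$

Letting $j\to\infty$ yields $\mathrm EM^2\le\kappa\,\mathrm E\xi^2$.

For sharpness, let $h(u)=1/(\kappa-u)$. With $U_d$ and $B_d$ as in the proof of Theorem 2(b), put

$$\mathcal G_d=\sigma(U_d),\qquad X=h\big(\max_dU_d^D\big),\qquad \xi=\sum_d\mathrm E[X\mathbf 1_{B_d}\mid U_d]=\sum_dU_d^{D-1}h(U_d^D).$$

Then $\mathrm E[XM]\ge\sum_d\mathrm E\big[X\mathbf 1_{B_d}\mathrm E[\xi\mid U_d]\big]=\mathrm E\xi^2$, and $\mathrm EX^2=\int h^2$. By the Cauchy–Schwarz inequality, $\mathrm EM^2/\mathrm E\xi^2\ge\mathrm E\xi^2/\int h^2$. Finally, since $\int h=\int(\kappa-u)h^2=1$,

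$$\mathrm E\xi^2=1-\frac1D+\int_0^1u^{1-1/D}h(u)^2du\ \longrightarrow\ 1+\int_0^1u\,h(u)^2du=\kappa\int_0^1h^2 .$$

So the ratio $\mathrm EM^2/\mathrm E\xi^2$ tends to $\kappa$. ☐
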